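# HOW LONG MUST A USER LISTEN IN AN INTERFERENCE GAME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much learning is necessary in the two-user OR-channel interference game when each action of the opponent is seen through only $T$ received symbols. We take the worst case over stationary opponents with any finite number of actions, and let the tolerable rate loss $\Delta$ (in nats) tend to zero. First, we show that the smallest loss any learning rule can guarantee is $(1+o(1))\beta^2/(8T^4)$, where $\beta\approx0.227$ is Ibragimov's constant for approximating $q\ln q$ by polynomials. Fictitious play on estimated actions can stall at a loss of order $T^{-2}$. Next, we find the exact exponent of the learning duration above this floor. At fixed outage probability, the duration falls from about $4^T$ rounds near the floor to the order $1/\Delta$ of perfect observation. The latter is reached at the sharp threshold $T\sim\beta/(\sqrt{8\Delta}\ln(1/\Delta))$. The bounds extend to bounded-memory opponents when a guarantee is required in every memory state.

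***Index Terms*—** Learning in games, OR interference channel, minimax lower bounds, binomial mixtures

## 1. INTRODUCTION

A user that shares a channel with an unknown competitor can raise its rate by learning the competitor's strategy. Su and van der Schaar [1] asked how long this takes on the OR channel. They gave an upper bound on the number of rounds after which fictitious play loses less than $\Delta$, except with probability $\delta$. Their analysis assumes that the user reads the opponent's action from the received signal. That action is the parameter of a Bernoulli source, however, and $T$ received symbols reveal only a binomial count. Learning from such counts has been studied in statistics, where minimax rates are known for the mixing distribution in Wasserstein distance [2], [3] and for smooth mixing densities [4]. Polynomial approximation and its dual, moment matching, were developed for nonsmooth functionals in [5] and applied to entropy in [6], [7]. For linear functionals, two-point lower bounds are tight up to constants [8], [9], which reduces the minimax error to an extremal problem. These results determine the error up to a constant factor. When the sample size is exponential in the inverse error, such a factor leaves the exponent undetermined. The closest result with an exact constant is that of Cai and Low [10] for the $\ell_1$ norm of a bounded Gaussian mean.

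In this paper we find the exponent for the interference game, over all learning rules and uniformly in $T$. For small $\Delta$ and $\delta\le1/8$, the worst-case duration is

$$\left[\frac1\Delta+e^{\Phi_T(T_\Delta)}\right]\ln\frac1\delta,\qquad T_\Delta=\left(\frac{\beta^2}{8\Delta}\right)^{1/4},\tag{1}$$

up to a factor $1\pm\varepsilon$ in $T_\Delta$ and a multiplicative constant depending only on $\varepsilon$. Here

$$\Phi_T(x)=(T+x)\ln\left(1+\frac xT\right)+(T-x)\ln\left(1-\frac xT\right)\tag{2}$$

for $0\le x\le T$, and $\Phi_T(x)=\infty$ for $x>T$. Perfect observation corresponds to $\Phi_\infty=0$ and gives the usual rate for a strongly concave objective. The contribution lies in finite $T$. We follow the approximation method of [5]–[7], [10], and add two estimates that lose nothing in the exponent. The lower bound combines a localized moment-matching measure with the known spectrum of the beta-binomial kernel [11]. The upper bound sharpens the estimate of Bernstein coefficients in [3].

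## 2. SYSTEM MODEL

In each round the opponent draws an action $q\in[0,1]$ independently from a finitely supported pmf $g$, and transmits i.i.d. Bernoulli$(q)$ symbols. The user transmits i.i.d. symbols that equal 0 with probability $a$. The output is the OR of the two inputs. Write $s=1-q$, and let $h$ be the binary entropy in nats. As in [1], the user's rate, utility and performance loss are

$$R(a,q)=h(as)-a\,h(s),\qquad U_g(a)=\int R(a,q)\,dg(q),\qquad \ell_g(a)=\max U_g-U_g(a).$$

In each round the user observes a *window* of $T$ output symbols, for instance by sensing or through feedback. We regard the rounds as long compared with the window and keep the rate formula unchanged. A silent user sees the opponent's symbols $Z_1,\dots,Z_T$, from which it can simulate the output under any other input. We therefore assume silence during the window. The count $K=\sum_t Z_t$ is a sufficient statistic, with

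$$\mathrm{Prob}(K=k\mid q)=B_k(q)=\binom Tkq^k(1-q)^{T-k}.$$

The value $T=\infty$ means that $q$ itself is observed, which is the model of [1].

A *learning rule* is any map, possibly randomized, from the observations of $n$ rounds to an action $\hat a$. The *learning duration* $N(\Delta,\delta,T)$ is the least $n$ for which some rule satisfies

$$\mathrm{Prob}\big(\ell_g(\hat a)\ge\Delta\big)\le\delta\quad\text{for every finitely supported }g.\tag{3}$$

It is infinite if no such $n$ exists.

Let $f(q)=q\ln q$. Differentiating the rate gives

$$\psi_a(q):=\frac{\partial R}{\partial a}=f(q)+s\ln\frac{1-as}{a}=f(q)-s\ln a-\sum_{j\ge1}\frac{a^js^{j+1}}{j},\tag{4}$$

$$\max\{s,4s^2\}\le-\frac{\partial^2R}{\partial a^2}=\frac{s}{a(1-as)}\le\frac1{a(1-a)}.\tag{5}$$

Since $-s\le f(q)\le-s(1-s)$, we have $\psi_{1/4}\ge s(\ln3-1)$ and $\psi_{2/3}\le-s/2$. Hence $U_g$ always has a maximizer in $I=[1/4,2/3]$.

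## 3. LEARNING THROUGH A FINITE WINDOW

The only term of (4) that is not analytic in $q$ is $f$. Its singularity at $q=0$ makes nearly silent opponents the hardest to learn. We first show its effect on fictitious play and then treat arbitrary rules.

### 3.1. Fictitious Play

With a finite window, the direct form of fictitious play records $K/T$ as the opponent's action and best-responds to the empirical frequencies of these records. Let $\alpha=\mathbb E[X\ln X]\approx0.573$, where $X$ is Poisson with mean 1.

**Proposition 1:** Against the pure action $q=1/T$, the loss of this rule converges almost surely as $n\to\infty$. The limit is $(1+o(1))\alpha^2/(8T^2)$ as $T\to\infty$.

*Proof:* Let $g$ be the point mass at $1/T$ and $\tilde g$ the law of $K/T$. Let $a^*$ and $\tilde a$ be their best responses. The empirical frequencies converge to $\tilde g$, so by strict concavity the chosen action converges to $\tilde a$.

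As $T\to\infty$, both laws tend to the point mass at 0. Thus $a^*,\tilde a\to1/2$, and the second derivatives of both utilities tend to $-4$ uniformly between these two points. For $a\in I$, the function $\psi_a-f$ has a bounded second derivative in $q$. Also, $K/T$ has mean $1/T$ and variance at most $T^{-2}$. Since $U_g'(a^*)=0$,

$$U_{\tilde g}'(a^*)=\mathbb Ef(K/T)-f(1/T)+O(T^{-2})=\frac{\mathbb E[K\ln K]}T+O(T^{-2})\sim\frac\alpha T.$$

The last step uses the Poisson limit and $\mathbb EK^2\le2$. Therefore $\tilde a-a^*\sim\alpha/(4T)$ and $\ell_g(\tilde a)\sim2(\tilde a-a^*)^2$. ■

### 3.2. Stationary Opponent

Fix $\varepsilon\in(0,1/2)$. Throughout, $c$ and $C$ are positive constants that depend only on $\varepsilon$ and may change from line to line. "Small $\Delta$" means below a threshold that depends only on $\varepsilon$.

For $x\le T$, (2) expands as $\sum_{j\ge1}x^{2j}/(j(2j-1)T^{2j-1})$. Consequently

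$$x^2/T\le\Phi_T(x)\le2x^2/T,\qquad\Phi_T(tx)\le t^2\Phi_T(x)\quad(0\le t\le1).\tag{6}$$

The argument has five steps. The first collects facts on approximation, the next two construct hard opponents, the fourth constructs a rule, and the last combines them.

#### 1) Polynomial Approximation

Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and let $E_L(\varphi)$ be the distance in this norm from $\varphi$ to the polynomials of degree at most $L$. By a theorem of Ibragimov [12], in the form given in [7, Appendix A], the limit

$$\beta=\lim_{L\to\infty}L^2E_L(f)\tag{7}$$

exists and is positive and finite. This constant defines $T_\Delta$ in (1), so that $\beta T_\Delta^{-2}=\sqrt{8\Delta}$. Its numerical value is not used in the proofs. We also use the classical inequalities of Jackson, Markov and Bernstein, and the duality theorem for best approximation [13].

Let $F(q)=f(q)/(1-q)$, with $F(1)=-1$. Then, for an absolute constant $C_0$,

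$$E_L(q^2\ln q)\le C_0L^{-4},\qquad L^2E_L(F)\to\beta.\tag{8}$$

To see this, put $q=\sin^2(\theta/2)$, which turns polynomials in $q$ into cosine polynomials of the same degree. The Fourier coefficients of $\ln q$ are $-1/|j|$ for $j\ne0$. Multiplication by $q$ acts on them as $-1/4$ times a second difference. The coefficients of $q^2\ln q$ are therefore $O(|j|^{-5})$, which gives the first claim. The difference $F-f=q^2\ln q/(1-q)$ is a $C^3$ periodic function of $\theta$. Jackson's inequality gives $E_L(F-f)=O(L^{-3})$, and the second claim follows from (7).

#### 2) Two Opponents with No Common Good Response

Call two pmfs *separated* if no action has loss less than $\Delta$ against both. Choose $\eta\in(0,1/10)$, depending only on $\varepsilon$, so small that with $\zeta=2\sqrt{h(2\eta)}$,

$$4C_0\eta\le\beta,\qquad\zeta\le1/12,\qquad(1-5\eta)^2(1-16\zeta^2)>(1-\varepsilon/2)^4.\tag{9}$$

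In this step and the next, set

$$L=\lceil(1-\varepsilon/2)T_\Delta\rceil,\qquad r=\lceil1/\varepsilon\rceil,\qquad m=\lfloor\eta L/r\rfloor.$$

**Proposition 2:** For small $\Delta$, there is a finitely supported signed measure $\mu$ on $[0,1]$, with $\int d|\mu|\le1$, that annihilates all polynomials of degree at most $L$ and satisfies

$$\int f\,d\mu\ge(1-3\eta)\beta L^{-2},\qquad\int q^j\,d|\mu|\le m^{-2j}\quad(1\le j\le r).\tag{10}$$

*Proof:* The Fejér kernel

$$V(q)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)}$$

is a polynomial of degree $m-1$ in $q$. It satisfies $V(0)=1$, $0\le V\le1$ and $qV\le m^{-2}$. Let $J=V^r$, whose degree $d$ is at most $\eta L$.

By duality, there is a signed measure $\mu^*$ of total variation 1, supported on $L+d+2$ points, that annihilates polynomials of degree at most $L+d$ and has $\int f\,d\mu^*=E_{L+d}(f)$. Take $d\mu=J\,d\mu^*$. Every claim except the first inequality in (10) is immediate.

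For that inequality, let $G=(1-J)/q$. This is a polynomial of degree less than $d$, and Markov's inequality gives $\|G\|\le\|J'\|\le2d^2$. Since $f(1-J)=G\,q^2\ln q$, (8) and (9) give

$$\left|\int f(1-J)\,d\mu^*\right|\le\|G\|\,E_L(q^2\ln q)\le2C_0\eta^2L^{-2}\le\tfrac12\eta\beta L^{-2}.$$

By (7), $E_{L+d}(f)\ge(1-2\eta-o(1))\beta L^{-2}$. Subtracting proves the claim. ■

Let $\bar\mu$ be the pmf obtained from $|\mu|$ by placing the missing mass at 0. For a pmf $\nu$ to be chosen later, define

$$g_\pm=\eta\nu+(1-\eta)\bar\mu\pm(1-2\eta)\mu.\tag{11}$$

These are pmfs, because $\int d\mu=0$ and $g_\pm\ge\eta(\nu+|\mu|)$. We write $U_\pm$ and $\ell_\pm$ for their utilities and losses.

**Proposition 3:** For small $\Delta$ and every $\nu$, the pmfs $g_+$ and $g_-$ are separated.

*Proof:* By (10), both have mean at most $\eta+m^{-2}\le2\eta$. The inequality $|h(x)-h(y)|\le h(|x-y|)$ gives $|R(a,q)-h(a)|\le h(aq)+h(q)$. By Jensen's inequality, $|U_\pm(a)-h(a)|\le2h(2\eta)=\zeta^2/2$.

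If $|a-1/2|\ge\zeta$, comparison with the action $1/2$ yields

$$\ell_\pm(a)\ge\ln2-h(a)-\zeta^2\ge2(a-\tfrac12)^2-\zeta^2\ge\zeta^2\ge\Delta.$$

Now let $|a-1/2|<\zeta$, so that $a\in I$. In (4), the measure $\mu$ annihilates $s\ln a$ and all terms with $j<L$. The remaining terms of the series sum to at most $3(2/3)^L$. For small $\Delta$, therefore,

$$U_+'(a)-U_-'(a)=2(1-2\eta)\int\psi_a\,d\mu\ge\Gamma:=2(1-5\eta)\beta L^{-2}.$$

By (5), $-U_\pm''\le\bar\kappa:=4/(1-16\zeta^2)$ within distance $2\zeta$ of $1/2$. Take $t=\Gamma/(2\bar\kappa)$, which is at most $\zeta$ for small $\Delta$. Then

$$\begin{aligned}\ell_+(a)+\ell_-(a)&\ge[U_+(a+t)-U_+(a)]+[U_-(a-t)-U_-(a)]\\&\ge t\Gamma-\bar\kappa t^2=(1-5\eta)^2(1-16\zeta^2)\frac{\beta^2}{4L^4}.\end{aligned}$$

By (9), this is at least $\beta^2/(4T_\Delta^4)=2\Delta$ for small $\Delta$. ■

#### 3) KL Distance Between the Observations

For a measure $\sigma$, write $\sigma_k=\int B_k\,d\sigma$. Let $P_\pm$ be the law of $K$ under $g_\pm$.

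**Proposition 4:** For small $\Delta$ and every finite $T$, there is a finitely supported $\nu$ such that

$$D(P_+\|P_-)\le C\exp\{-\Phi_T((1-\varepsilon)T_\Delta)\}.\tag{12}$$

*Proof:* If $T\le L$, then $\mu$ annihilates every $B_k$, so $P_+=P_-$. Assume $T>L$, and put $\Phi=\Phi_T(L)$. By (6),

$$\Phi_T((1-\varepsilon)T_\Delta)\le(1-\varepsilon/2)\Phi\le\left(1-\tfrac1{2r}\right)\Phi.\tag{13}$$

The KL distance is at most the $\chi^2$ distance, so (11) gives

$$D(P_+\|P_-)\le\frac4\eta\sum_k\frac{\mu_k^2}{\nu_k+|\mu_k|},\tag{14}$$

where $0/0=0$. The right side never exceeds $4/\eta$, which settles the case $\Phi<2$. Assume from now on that $\Phi\ge2$. Then $T\le L^2$ by (6).

Let $\omega$ be the Beta$(1/2,1/2)$ law, under which $\theta$ is uniform on $[0,\pi]$. We use the following instance of the beta-binomial spectral decomposition [11]:

$$\sum_{k=0}^T\frac{B_k(q)B_k(q')}{\omega_k}=1+2\sum_{j=1}^T\lambda_j\cos j\theta\cos j\theta',\qquad\lambda_j=\prod_{i=1}^j\frac{T-i+1}{T+i}=\frac{\binom{2T}{T+j}}{\binom{2T}T}.\tag{15}$$

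To verify it, note that the left side is a symmetric kernel of degree at most $T$ in each variable. Under the prior $\omega$, the posterior given $K$ is Beta$(K+\frac12,T-K+\frac12)$. The associated operator on $L^2(\omega)$ therefore maps $q^j$, for $j\le T$, to

$$\mathbb E\left[\prod_{i=1}^{j}\frac{K+i-1/2}{T+i}\,\middle|\,q\right].$$

This is a polynomial of degree $j$ with leading coefficient $\lambda_j$. A self-adjoint operator that preserves degrees is diagonal in the orthonormal polynomials, which are $1$ and $\sqrt2\cos j\theta$. This proves (15).

The factors defining $\lambda_j$ decrease, so $\lambda_{L+1+i}\le\lambda_{L+1}\lambda_i$. Moreover,

$$\sum_{i=0}^T\lambda_i\le4^T\Big/\binom{2T}T\le2\sqrt T,\qquad-\ln\lambda_{L+1}\ge\sum_{i=1}^L\ln\frac{T+i}{T-i}\ge\int_0^L\ln\frac{T+x}{T-x}\,dx=\Phi.$$

Integrate (15) against $\mu\times\mu$. The constant term and the terms with $j\le L$ vanish, leaving

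$$\sum_k\frac{\mu_k^2}{\omega_k}\le2\sum_{j>L}\lambda_j\le4\sqrt T\,e^{-\Phi}.\tag{16}$$

The factor $\sqrt T$ would change the exponent when $\Phi$ is of order $\ln T$. We remove it by concentrating $\nu$ near zero. Let $k_0=\lceil2re^{\Phi/r}\rceil$ and $\tau=\min\{1,2k_0/T\}$, and let $\nu$ be $\omega$ conditioned on $[0,\tau]$.

For $k<k_0$, the posterior mean of $q$ under $\omega$ is $(k+\frac12)/(T+1)\le k_0/T$. The posterior thus gives $[0,\tau]$ probability at least $1/2$. Since $\omega([0,\tau])=\frac2\pi\arcsin\sqrt\tau\le\sqrt\tau$, we obtain $\nu_k\ge\omega_k/(2\sqrt\tau)$. By (16),

$$\sum_{k<k_0}\frac{\mu_k^2}{\nu_k}\le8\sqrt{2k_0}\,e^{-\Phi}\le Ce^{-(1-1/(2r))\Phi}.$$

For the other counts, use $\mathbb E[K(K-1)\cdots(K-r+1)\mid q]\le(Tq)^r$. Since $k_0\ge2r$, this gives $\mathrm{Prob}(K\ge k_0\mid q)\le(2Tq/k_0)^r$. By (10) and $T\le L^2\le Cm^2$,

$$\sum_{k\ge k_0}|\mu_k|\le\left(\frac{2T}{k_0m^2}\right)^r\le Ce^{-\Phi}.$$

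Inserting these two bounds in (14) and applying (13) proves (12). Finally, Carathéodory's theorem lets us replace $\nu$ by a pmf on at most $T+1$ points with the same first $T$ moments. This leaves $P_\pm$ unchanged. ■

#### 4) A Matching Learning Rule

If $P=\sum_kb_kB_k$, then $b_K$ is an unbiased estimate of $P(q)$. Its noise is controlled by the size of the coefficients $b_k$. For the Chebyshev polynomial of degree $L<T$, [3, Lemma 4.4] bounds them by $(T+1)e^{L^2/T}$ using a generating function. We evaluate the generating function on a circle adapted to $k$, which removes the prefactor and gives the exponent we need.

**Proposition 5:** Let $0<\gamma<1$ and $0\le x\le T$. If $P=\sum_kb_kB_k$ has degree at most $(1-\gamma)x$, then

$$\max_k|b_k|\le\sqrt{\pi/\gamma}\;\|P\|\,e^{\Phi_T(x)/2}.$$

*Proof:* We have $b_0=P(0)$ and $b_T=P(1)$. For $0<k<T$, put $u=k/T$, $v=Tu(1-u)$ and $w=1-u+ue^{i\phi}$, where $|\phi|<\pi$. Then

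$$\sum_jb_jB_j(u)e^{ij\phi}=w^TP(z),\qquad z=ue^{i\phi}/w.$$

Define $\rho\ge0$ by $\cosh\rho=|z|+|1-z|=1/|w|$. Bernstein's inequality for ellipses with foci 0 and 1 gives $|P(z)|\le\|P\|e^{(1-\gamma)x\rho}$. Since $\sup_{\rho\ge0}(x\rho-T\ln\cosh\rho)=\Phi_T(x)/2$, it follows that

$$|w^TP(z)|\le\|P\|\,e^{\Phi_T(x)/2}\,|w|^{\gamma T}.$$

Also, $|w|^2=1-4u(1-u)\sin^2(\phi/2)$, so $|w|^{\gamma T}\le e^{-2\gamma v\phi^2/\pi^2}$. Extracting the $k$th Fourier coefficient and evaluating the Gaussian integral gives

$$|b_k|\,B_k(u)\le\|P\|\,e^{\Phi_T(x)/2}\sqrt{\frac{\pi}{8\gamma v}}.$$

The claim follows from $B_k(k/T)\ge(8v)^{-1/2}$ [14, Lemma 17.5.1]. ■

**Proposition 6:** For small $\Delta$, all $\delta\le1/8$ and all finite $T\ge(1+\varepsilon)T_\Delta$,

$$N(\Delta,\delta,T)\le C\left[\Delta^{-1}+e^{\Phi_T((1+\varepsilon)T_\Delta)}\right]\ln(1/\delta).$$

*Proof:* Now set $L=\lceil(1+\varepsilon/2)T_\Delta\rceil$ and $y=\frac12\Phi_T((1+\varepsilon)T_\Delta)$. Let $Q_j$ be the best approximation to $F$ of degree at most $j$. Let $b_0,\dots,b_{T-1}$ be the coefficients of $Q_L$ in the binomial basis for $T-1$ trials. We first show that

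$$b_{\max}:=\max_k|b_k|\le C(1+L^{-2}e^y).\tag{17}$$

Put $\gamma=\varepsilon/8$ and $x=(1+\varepsilon)T_\Delta(T-1)/T$. Then $x\le T-1$ and $\Phi_{T-1}(x)\le2y$, and $L\le(1-\gamma)x$ for small $\Delta$. Write

$$Q_L=Q_0+\sum_{0\le i\le\log_2L}\left(Q_{\lfloor L/2^i\rfloor}-Q_{\lfloor L/2^{i+1}\rfloor}\right).$$

By (8), the $i$th difference has norm at most $C4^iL^{-2}$. Apply Proposition 5 to it, with $T-1$ and $x/2^i$ in place of $T$ and $x$. By (6), its coefficients are at most $C4^iL^{-2}e^{y/4^i}$. The term $i=0$ is $CL^{-2}e^y$. The terms with $4\le4^i<y$ sum to at most $CL^{-2}ye^{y/4}\le CL^{-2}e^y$. The terms with $4^i\ge y$ sum to at most $C$. This proves (17).

In each round, let $\xi_j$ indicate the event $Z_1=\dots=Z_j=0$, and let $K'=Z_2+\dots+Z_T$. The user computes the score

$$S(a)=\xi_1\,(b_{K'}-\ln a)-\sum_{j=1}^{T-1}\frac{a^j}j\,\xi_{j+1}.\tag{18}$$

Given $q$, the variables $\xi_1$ and $K'$ are independent and $\mathbb E\xi_j=s^j$. Since $f=sF$, comparison with (4) gives, for $a\in I$ and small $\Delta$,

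$$\big|\mathbb E[S(a)\mid q]-\psi_a(q)\big|\le s\left[E_L(F)+3(2/3)^T\right]\le s\,(1-\varepsilon/2)\sqrt{8\Delta}.\tag{19}$$

The last step uses (8), $T\ge T_\Delta$ and $(1+\varepsilon/2)^{-2}<1-\varepsilon/2$.

Let $\bar S$ be the average score over $n_0$ rounds, and let $\hat a$ be the smallest maximizer on $I$ of an antiderivative of $\bar S$. Thus $\bar S(\hat a)(a-\hat a)\le0$ for all $a\in I$. Put $\kappa=\int\max\{s,4s^2\}\,dg$. If $\kappa=0$, every action has zero loss. Otherwise, let $a^*\in I$ maximize $U_g$, and let $\Xi=\sup_I|\bar S-U_g'|$. By (5),

$$\ell_g(\hat a)\le\big(U_g'(\hat a)-\bar S(\hat a)\big)(a^*-\hat a)-\frac\kappa2(a^*-\hat a)^2\le\frac{\Xi^2}{2\kappa}.\tag{20}$$

The Cauchy–Schwarz inequality gives $\int s\,dg\le\sqrt\kappa/2$. Hence (19) implies

$$\Xi\le(1-\varepsilon/2)\sqrt{2\kappa\Delta}+W,\qquad W=\sup_I|\bar S-\mathbb E\bar S|.$$

Each $\xi_j$ has second moment at most $\int s\,dg\le\kappa$. Applying the triangle inequality in $L^2$ to the terms of (18), we find

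$$(\mathbb EW^2)^{1/2}\le(b_{\max}+\ln4+\ln3)\sqrt{\kappa/n_0}.$$

Take $n_0=\lceil8(b_{\max}+3)^2/(\varepsilon^2\Delta)\rceil$. With probability at least $3/4$ we then have $W<\frac\varepsilon2\sqrt{2\kappa\Delta}$, and (20) gives $\ell_g(\hat a)<\Delta$. By (17) and $L^{-4}\le8\Delta/\beta^2$, we have $n_0\le C(\Delta^{-1}+e^{2y})$.

Repeat this procedure independently, using the smallest odd number of repetitions that is at least $8\ln(1/\delta)$, and play the median of the outputs. The set $\{a:\ell_g(a)<\Delta\}$ is an interval. By Hoeffding's inequality, the median lies in it with probability at least $1-\delta$. ■

#### 5) Minimum Learning Duration

**Theorem 1:** For every $\varepsilon\in(0,1/2)$ there are $c,C,\Delta_0>0$ such that, for all $0<\Delta\le\Delta_0$, $0<\delta\le1/8$ and $T\in\{1,2,\dots,\infty\}$,

$$c\left[\frac1\Delta+e^{\Phi_T((1-\varepsilon)T_\Delta)}\right]\ln\frac1\delta\;\le\;N(\Delta,\delta,T)\;\le\;C\left[\frac1\Delta+e^{\Phi_T((1+\varepsilon)T_\Delta)}\right]\ln\frac1\delta.\tag{21}$$

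*Proof:* For finite $T$, the upper bound is either infinite or given by Proposition 6. For $T=\infty$, the user can simulate a window of length $\lceil T_\Delta^2\rceil$, for which the exponential term is bounded by (6).

For the lower bound, a rule satisfying (3) distinguishes any separated pair with both error probabilities at most $\delta$. The two errors of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-D(P\|P')}$ [15, Lemma 2.6]. If $P_\pm$ are the laws of one round, this gives

$$n\,D(P_+\|P_-)\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta.\tag{22}$$

For finite $T$, Propositions 3 and 4 now yield the exponential term. In particular, $N=\infty$ when $T<(1-\varepsilon)T_\Delta$. For $T=\infty$ that term equals 1 and is absorbed by $1/\Delta$.

For the term $1/\Delta$, consider a second pair $g_\pm$, with mass $\frac12\pm t$ at $q=0$ and the rest at $q=1/2$. The decreasing functions $a\mapsto\psi_a(0)$ and $a\mapsto\psi_a(1/2)$ vanish at $1/2$ and $2/5$, respectively. So there is $a_0\in(2/5,1/2)$ with $\psi_{a_0}(0)=-\psi_{a_0}(1/2)=:c_1>0$, and $U_\pm'(a_0)=\pm2tc_1$. By (5), $-U_\pm''\le5$ on $[0.3,0.7]$. For small $t$ it follows that $\ell_+\ge(2tc_1)^2/10$ on $[0,a_0]$, and the same bound holds for $\ell_-$ on $[a_0,1]$. Choosing $t=\sqrt{10\Delta}/(2c_1)$ separates the pair. Its KL distance is $O(\Delta)$ even when $q$ is observed exactly, and (22) completes the proof. ■

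For fixed $\delta\le1/8$, letting $\Delta\to0$ and then $\varepsilon\to0$ in (21) gives three regimes.

***Remark 1*** (loss floor): As $T\to\infty$,

$$\inf\{\Delta:N(\Delta,\delta,T)<\infty\}\sim\frac{\beta^2}{8T^4}.$$

Thus the order $T^{-2}$ in Proposition 1 can be improved to $T^{-4}$, and no further.

***Remark 2*** (exponential regime): If $T_\Delta/T\to u\in(0,1)$, then

$$\frac{\ln N}T\to(1+u)\ln(1+u)+(1-u)\ln(1-u).$$

The limit approaches $\ln4$ as $u\to1$.

***Remark 3*** (second threshold): If $T_\Delta/T\to0$, then

$$\ln N\sim\max\left\{\ln\frac1\Delta,\ \frac{\beta}{T\sqrt{8\Delta}}\right\}.$$

In particular, let $T\sim u\beta/(\sqrt{8\Delta}\ln(1/\Delta))$ for a constant $u>0$. Then (21) gives $N=\Delta^{-1/u+o(1)}$ if $u<1$, and $N=\Theta(1/\Delta)$ if $u>1$. At these window lengths, the limiting loss in Proposition 1 is still of order $\Delta\ln^2(1/\Delta)$.

***Remark 4*** (action sets): The rule in Proposition 6 does not need to know the opponent's action set. For finite $T$, the lower bound uses a set of $O(T+T_\Delta)$ actions and holds even if that set is announced. It does not apply to every fixed set. For example, a pmf on a known set of at most $T+1$ actions is determined by the law of $K$, so it has no loss floor.

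### 3.3. Adaptive Opponent

Following [1], suppose that the opponent remembers the user's last $N_h$ actions, which are taken from a finite set $\mathrm A_i$ during learning. There are $M=|\mathrm A_i|^{N_h}$ memory states, and the initial state is known. In state $j$ the opponent draws its action from an unknown, finitely supported pmf $g_j$. The user may choose its actions adaptively. After $n$ rounds it names a response $\hat a_j\in[0,1]$ for each state. As in problem (18) of [1], we require $\mathrm{Prob}(\ell_{g_j}(\hat a_j)\ge\Delta)\le\delta$ for every $j$.

**Proposition 7:** Under the conditions of Theorem 1, the least worst-case duration for this problem satisfies (21) with both bounds multiplied by $M$.

*Proof:* A de Bruijn cycle visits every state once in $M$ rounds. Repeating it and applying the stationary rule in each state gives the upper bound.

For the lower bound, take either of the separated pairs $g_\pm$ used above. When all states use $g_+$, some state $j$ is visited at most $n/M$ times in expectation. Change the pmf of that state alone to $g_-$. By the chain rule, the KL distance from the first law of the whole interaction to the second is at most $(n/M)D(P_+\|P_-)$. The response $\hat a_j$ distinguishes these laws with both errors at most $\delta$. Hence (22) holds with $n/M$ in place of $n$. ■

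## 4. NUMERICAL EXAMPLES

The effect of a short window is visible in the example of [1], where the actions $0.05$, $0.5$ and $0.95$ have probabilities $0.3$, $0.4$ and $0.3$. With exact observations, [1] reports that 582 rounds suffice for a loss of $10^{-4}$ and an outage probability of $10^{-2}$. With $T=1$, this opponent cannot be distinguished from one that always plays $0.5$. The two best responses are $a\approx0.445$ and $a=0.4$. At $a=0.422$ the respective losses are about $4.4\times10^{-4}$ and $3.7\times10^{-4}$ nats. By concavity, every action loses more than $3.5\times10^{-4}$ nats against one of them, so no duration meets the target for both.

Table I compares the windows at which the losses in Remark 1 and Proposition 1 reach $\Delta$. The entries evaluate leading terms only and are not guarantees at these values of $\Delta$.

| Loss $\Delta$ (nats) | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ |
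|---|---|---|---|
| Best rule, $T_\Delta$ | 2.8 | 9.0 | 28 |
| Fictitious play on $K/T$, $\alpha/\sqrt{8\Delta}$ | 20 | 203 | 2027 |

Table I. Leading-order window lengths with unlimited rounds

## 5. CONCLUSIONS

We have characterized the worst-case learning duration in the OR-channel interference game, for small tolerable loss, when actions must be inferred from finitely many received symbols. There are two sharp thresholds in the window length. Learning becomes possible at $(\beta^2/(8\Delta))^{1/4}$ symbols per round, and it attains the order of perfect observation at $\beta/(\sqrt{8\Delta}\ln(1/\Delta))$ symbols. Between them, the exponent of the duration is given by (2). The multiplicative constants in (21), and the behavior within a factor $1+o(1)$ of either threshold, remain undetermined.
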